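# Predetermined Extrapolation Accelerates the Primal-Dual Algorithm for Bilinear Problems under Equality Constraints, but Not under Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive proximal point algorithms for image restoration vary the extrapolation parameter of a primal-dual step in the hope of faster convergence. This paper determines how much a predetermined extrapolation schedule can achieve by itself. We consider bilinear saddle-point problems, fixed step sizes with $\tau\sigma\|A\|^2\le1$, and no correction step. When the constraint sets are affine subspaces, one unbounded schedule improves the squared residual of the last iterate from $O(1/N)$ to $O(1/N^2)$, up to a power of $\log N$. This schedule depends on neither the problem nor the horizon, and the exponent 2 is optimal. When the constraint sets are polyhedra, the worst-case order cannot be improved: for every $N$ and every real schedule, some problem has a squared residual of order at least $1/N$ after $N$ steps.

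**Keywords** Primal-Dual Method, Proximal Point Algorithm, Extrapolation, Chebyshev Polynomials, Lower Bound

**AMS 2010 subject classifications** 90C25, 90C47, 65K10

## 1. Introduction

Total variation (TV) models for image restoration become saddle-point problems once the TV seminorm is dualized. If the data enter through constraints or through an $\ell_1$ fidelity term, the problem has the form
$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=y^TAx+l_1^Tx+l_2^Ty, \tag{1}$$
where $\mathcal X$ and $\mathcal Y$ are closed convex sets. For anisotropic TV, and for linear programs in general, both sets are polyhedra. A standard solver is the following.

> **Primal-Dual procedure for solving (1)**
>
> Fix $\tau,\sigma>0$, real numbers $\theta_1,\theta_2,\dots$ and $(x^0,y^0)\in\mathcal X\times\mathcal Y$. For $k\ge1$, compute
> $$\begin{cases}y^{k}=P_{\mathcal Y}\big(y^{k-1}-\sigma(Ax^{k-1}+l_2)\big),\\ \bar y^{k}=y^{k}+\theta_k(y^{k}-y^{k-1}),\\ x^{k}=P_{\mathcal X}\big(x^{k-1}+\tau(A^T\bar y^{k}+l_1)\big).\end{cases}\tag{2}$$

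For $\theta_k=1$, (2) is the method of Chambolle and Pock [6]. In [8], He and Yuan interpreted it as a proximal point algorithm (PPA) and added a correction step to treat other values of $\theta$. Convergence for constant $\theta\neq1$ without correction was studied in [4, 16]. In [13], Lu and Yang showed that for $\theta=1$ the squared residual of the last iterate is $O(1/N)$, and that this order is tight.

In [7], Chen, Wu and Yu kept $\tau$ and $\sigma$ fixed in the corrected method and let $\theta_k$ follow predetermined sequences of Nesterov type. Their experiments led them to suggest that a rate such as $O(1/N^2)$ may sometimes occur. This raises a question that, to our knowledge, has not been studied: *can the extrapolation schedule alone accelerate the primal-dual procedure?*

Other means of acceleration are known. Anchoring [12] gives an $O(1/N^2)$ squared residual, and restarted averaging [3] gives optimal linear rates for linear programs. Both change the iteration and store extra vectors. Step-size schedules accelerate gradient descent on quadratics [17] and on smooth convex functions [2], and the latter gain survives constraints [5]. In [15], Shugart and Altschuler obtained optimal rates for gradient descent-ascent on unconstrained bilinear problems by pairing positive and negative steps. Each pair acts as a scalar polynomial in $A^TA$ and $AA^T$. The steps of (2) for different $\theta_k$ do not commute, so a different argument is needed here.

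We answer the question for (2) with $\tau\sigma\|A\|^2\le1$.

- If $\mathcal X$ and $\mathcal Y$ are affine subspaces, one schedule gives a squared residual $O(N^{-2}\log^{128}N)$ at every iteration $N\ge2$. Its linear convergence requires a number of steps that is nearly linear, rather than quadratic, in the condition number (Theorems 1 and 2).
- If $\mathcal X$ and $\mathcal Y$ may be polyhedra, no predetermined schedule has a worst-case last-iterate squared residual of smaller order than $1/N$. The schedule may be unbounded, change sign and depend on $N$ (Theorem 3).

Thus, in contrast with step-size acceleration of gradient descent, the whole gain in order disappears under inequality constraints.

Section 2 collects the preliminaries. Section 3 constructs and analyzes the accelerating schedule, and Section 4 proves the lower bound. Conclusions follow, and two technical lemmas are proved in the Appendix.

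## 2. Preliminaries

### 2.1. The VI reformulation of (1)

Replacing $x$, $y$ and $A$ by $x/\sqrt\tau$, $y/\sqrt\sigma$ and $\sqrt{\tau\sigma}A$, we may assume that
$$\tau=\sigma=1,\qquad \|A\|\le L\quad\text{for a given }L\in(0,1].$$
All norms below are Euclidean norms in these variables, or the induced operator norms. Put
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}-A^Ty-l_1\\Ax+l_2\end{pmatrix},\qquad\Omega=\mathcal X\times\mathcal Y.$$
The saddle points of (1) are the solutions of the monotone variational inequality $0\in F(u)+N_\Omega(u)$, where $N_\Omega$ is the normal cone. We assume that their set $\Omega^*$ is nonempty, and write
$$\operatorname{Res}(u):=\operatorname{dist}\big(0,F(u)+N_\Omega(u)\big),\qquad R:=\operatorname{dist}(u^0,\Omega^*).$$

### 2.2. PPA method

The procedure (2) is equivalent to
$$M_k(u^{k-1}-u^k)\in F(u^k)+N_\Omega(u^k),\qquad M_k=\begin{pmatrix}I&-\theta_kA^T\\-A&I\end{pmatrix}.$$
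If $\theta_k\equiv1$, then $M_k=M$ is symmetric and $0\preceq M\preceq2I$. By monotonicity, the numbers $\|u^k-u^{k-1}\|_M^2$ are nonincreasing and have sum at most $2R^2$. This gives the known estimate (compare [8, 13])
$$\operatorname{Res}(u^N)^2\le2\|u^N-u^{N-1}\|_M^2\le4R^2/N. \tag{3}$$

### 2.3. Reduction to two dimensions

For $\Phi=axy$ on $\mathbb R^2$, a step of (2) is multiplication by
$$T_\theta(a)=\begin{pmatrix}1-(1+\theta)a^2&a\\-a&1\end{pmatrix}.$$
Let $P_N(a)=T_{\theta_N}(a)\cdots T_{\theta_1}(a)$.

Suppose that $\mathcal X$ and $\mathcal Y$ are affine subspaces. Move the solution nearest to $u^0$ to the origin, and let $A_0$ be the compression of $A$ to the resulting linear subspaces. The singular value decomposition of $A_0$ splits (2) into planar iterations. Hence
$$\operatorname{dist}(u^N,\Omega^*)\le R\max_a\|P_N(a)\|,\qquad\operatorname{Res}(u^N)\le R\max_a a\|P_N(a)\|, \tag{4}$$
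where $a$ ranges over the positive singular values of $A_0$. If $A_0=0$, every feasible point is a solution, so we exclude this case.

For $0<a<1$, write $a=\sin\phi$ with $\phi\in(0,\pi/2)$, and put $s=\tan\phi$. Set
$$V=\begin{pmatrix}\cos\phi&0\\-a&1\end{pmatrix},\qquad\operatorname{Rot}(\phi)=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix},\qquad U=\cos\phi\,\operatorname{Rot}(\phi).$$
Direct calculation gives
$$VT_{1+\vartheta}(a)V^{-1}=U\operatorname{diag}(1-\vartheta s^2,\,1), \tag{5}$$
$$\|U\|=(1+s^2)^{-1/2},\qquad\|U-I\|=a\le s,\qquad\|V\|\|V^{-1}\|=\sqrt{\tfrac{1+a}{1-a}}\le2\sqrt{1+s^2}. \tag{6}$$

**Remark.** The corrected method of [7] uses $|\theta_k|\le1$, and it does not improve the worst-case order in (3). It computes a predictor $\tilde u$ from $u$ by (2) and sets
$$u^+=u-\gamma\frac{(u-\tilde u)^Tv}{\|v\|^2}\,v,\qquad v=M_k(u-\tilde u),\quad\gamma\in(0,2).$$
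For $\Phi=axy$ with $0<a\le1/2$, the vector $v=F(\tilde u)$ is orthogonal to $\tilde u$. Therefore $\|u^+\|^2\ge\|u\|^2-\|u-\tilde u\|^2\ge(1-4a^2)\|u\|^2$. The choice $a=L/(4\sqrt N)$ gives $\operatorname{Res}(u^N)^2\ge3L^2R^2/(64N)$.

## 3. Proposed Algorithm and Its Convergence

### 3.1. Algorithm

By (5), additional extrapolation acts on only one of the two coordinates. We apply it in bursts so short that the rotation during a burst is negligible. Two bursts separated by roughly a quarter turn then contract both coordinates on one dyadic range of $s$. They amplify much larger values of $s$, and more frequent shorter blocks compensate for this. Recursive compensation of long steps appears, for gradient methods, in [10].

Within a burst we use Chebyshev nodes, as in [17], in the reversed Lebedev–Finogenov order [11, 1]. For $\varphi\in(0,\pi)$, define lists of angles by
$$\Gamma_0(\varphi)=(\varphi),\qquad\Gamma_{r+1}(\varphi)=\big(\Gamma_r(\pi-\varphi/2),\ \Gamma_r(\varphi/2)\big).$$
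Fix $p=64$. For each integer $j\ge30$, let
$$m_j=2^{\lfloor j/10\rfloor},\qquad b_j=2^{1-j}m_j,\qquad d_j=2^jj^p.$$
The *burst of level $j$* consists of $m_j$ steps with the parameters
$$\theta=1+\vartheta_l,\qquad\vartheta_l=\big(b_j\sin(\varphi_l/2)\big)^{-2},\qquad(\varphi_1,\dots,\varphi_{m_j})=\Gamma_{\lfloor j/10\rfloor}(\pi/2).$$
The *block* $B_j$ consists of this burst, then $2^j$ steps with $\theta=1$, then the same burst again.

> **BEPD: Burst-Extrapolated Primal-Dual Algorithm**
>
> Let $n_0$ be the absolute constant of Lemma 2. For the rounds $t=1,2,\dots$:
>
> **Plain Steps:** Perform $n_0$ steps of (2) with $\theta=1$.
>
> **Block Steps:** For each $j\ge30$ such that $d_j$ divides $t$, in increasing order, perform the steps of $B_j$.

### 3.2. Convergence

We first estimate one block in the coordinates (5). Define
$$g_j(s)=\begin{cases}0,&s\le2^{1-j},\\16\cdot2^{j/2}s,&2^{1-j}<s\le b_j,\\4m_j\log(2s/b_j),&s>b_j.\end{cases}$$

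**Lemma 1**
Let $Z$ be the product of the matrices (5) over an initial segment of $B_j$. Then $\|Z\|\le e^{g_j(s)}$. If the segment is all of $B_j$ and $2^{-j}<s\le2^{1-j}$, then $\|Z\|\le e^{-1/10}$.

*Proof.* Write $m=m_j$, $b=b_j$ and $E_l=\operatorname{diag}(1-\vartheta_ls^2,1)$. By Lemma A1,
$$\prod_{l=1}^m(1-\vartheta_ls^2)=\mathcal T_m(1-2s^2/b^2),$$
where $\mathcal T_m$ is the Chebyshev polynomial. Comparing coefficients gives
$$\sum_l\vartheta_l=2m^2/b^2=4^j/2,\qquad\prod_l(\vartheta_lb^2)=2^{2m-1}.$$

If $s\le2^{1-j}$, then $\vartheta_ls^2\le2$, so every step has norm at most one.

If $s>b$, then $1\le\|E_l\|\le\vartheta_ls^2$. Each of the two bursts, complete or not, therefore has norm at most $(2s/b)^{2m}$.

Now let $s\le b$. By Lemma A1, initial products of the $E_l$ have norm at most one, and all consecutive products have norm at most $\Lambda=2m^2$. Expand each $U$ as $I+(U-I)$. A term with $q$ factors $U-I$ has norm at most $s^q\Lambda^{q+1}$. Since $m\Lambda s\le4m^42^{-j}\le1$, we obtain for $n\le m$
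$$\|UE_n\cdots UE_1-E_n\cdots E_1\|\le\Lambda\big((1+\Lambda s)^m-1\big)\le8m^5s\le8\cdot2^{j/2}s. \tag{7}$$
This completes the proof of the first assertion.

Finally, let $2^{-j}<s\le2^{1-j}$. The angles $2m\arcsin(s/b)$ and $2^j\phi$ both lie in $[0.99,2.01]$. Their cosines, denoted by $\mu$ and $\lambda$ respectively, have modulus at most $0.55$. The squared Frobenius norm of
$$\operatorname{diag}(\mu,1)\operatorname{Rot}(2^j\phi)\operatorname{diag}(\mu,1)$$
is $2\mu^2+\lambda^2(1-\mu^2)^2\le0.753$. By (7), each burst is within $2^{-11}$ of $\operatorname{diag}(\mu,1)$. All the matrices involved have norm at most one, so $\|Z\|\le\sqrt{0.753}+2^{-10}<e^{-1/10}$. $\square$

The next lemma shows that the average amplification per round is less than the contraction.

**Lemma 2**
Let $G(s)=\sum_{j\ge30}g_j(s)/d_j$.

(i) If $2^{-i}<s\le2^{1-i}$ for an integer $i>100$, then $G(s)\le1/(20d_i)$.

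(ii) There is an absolute integer $n_0\ge2$ such that $G(s)\le\frac{n_0-1}4\log(1+s^2)$ for all $s>2^{-100}$.

*Proof.* (i) The terms with $j\le i$ vanish. The terms with $j>i$ and $s\le b_j$ contribute at most
$$16s\,i^{-p}\sum_{j>i}2^{-j/2}\le80\cdot2^{-i/2}/d_i<0.01/d_i.$$
In the remaining terms, $2^{-0.9j}<b_j<s\le2^{1-i}$, which forces $j\ge1.1i$. Moreover, $b_j=2^{-i-q}$ for an integer $q\ge0$, and each $q$ occurs for at most two indices $j$. Since $g_j(s)/d_j=2b_jj^{-p}\log(2s/b_j)$, these terms contribute at most
$$4(1.1i)^{-p}2^{-i}\sum_{q\ge0}2^{-q}(q+2)\log2=\frac{24\log2}{1.1^{64}\,d_i}<\frac{0.04}{d_i}.$$

(ii) For all $s>0$ we have $g_j(s)\le16\cdot2^{j/2}+4m_j\big(j+\log(1+s^2)\big)$. Hence $G(s)$ is at most a constant multiple of $1+\log(1+s^2)$. The assertion follows because $\log(1+s^2)$ is bounded away from zero for $s>2^{-100}$. $\square$

Put $\psi(a)=a/\log^p(e/a)$. This function is increasing on $(0,1]$ and is at most one.

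**Theorem 1**
There are absolute constants $C,c>0$ such that the schedule of BEPD satisfies
$$\|P_N(a)\|\le Ce^{-cN\psi(a)}\qquad\text{for all }N\ge1,\ 0<a\le1. \tag{8}$$
Consequently, if $\mathcal X$ and $\mathcal Y$ are affine subspaces, $\|A\|\le1$, and $a_{\min}$ is the smallest positive singular value of $A_0$, then
$$\operatorname{dist}(u^N,\Omega^*)\le CR\,e^{-cN\psi(a_{\min})}.$$

*Proof.* By continuity we may assume $a<1$. Let $t$ be the number of rounds whose $n_0$ plain steps all lie among the first $N$ steps. The blocks of the first $t$ rounds contain at most $\sum_j(t/d_j)(2^j+2m_j)\le t$ steps. Hence
$$t\ge N/(n_0+1)-1. \tag{9}$$
If $t=0$, then (6) gives $\|P_N(a)\|\le2$.

Let $t\ge1$. At most $t/d_j$ copies of $B_j$ have been started, and at least $t/d_j-1$ have been completed. By (6) and Lemma 1,
$$\log\|P_N(a)\|\le\log2-\frac{(n_0-1)t}2\log(1+s^2)+tG(s). \tag{10}$$
If $s>2^{-100}$, Lemma 2(ii) bounds the right side by $\log2-c't$ for an absolute $c'>0$.

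Otherwise, $2^{-i}<s\le2^{1-i}$ for some $i>100$. The completed copies of $B_i$ allow us to subtract $(t/d_i-1)/10$ from the right side of (10). Lemma 2(i) then gives
$$\log\|P_N(a)\|\le1-t/(20d_i).$$
Since $a\le s\le2^{1-i}$, we have $2^{-i}\ge a/2$ and $i\le2\log(e/a)$. Thus $1/d_i\ge2^{-p-1}\psi(a)$.

In all cases, $\log\|P_N(a)\|\le1-c''t\psi(a)$ for an absolute $c''>0$. Now (9) gives (8), and (4) gives the second assertion. $\square$

Thus $O\big(a_{\min}^{-1}\log^p(e/a_{\min})\log(1/\varepsilon)\big)$ steps reduce the distance by a factor $\varepsilon\le1/2$, without knowledge of $a_{\min}$. For $\theta_k\equiv1$, (5) shows that the contraction factor is $\sqrt{1-a_{\min}^2}$, so order $a_{\min}^{-2}\log(1/\varepsilon)$ steps are needed when $a_{\min}$ is small.

### 3.3. Convergence rate

**Theorem 2**
(i) If $\mathcal X$ and $\mathcal Y$ are affine subspaces and $\|A\|\le1$, the iterates of BEPD satisfy
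$$\operatorname{Res}(u^N)^2\le\frac{C'R^2\log^{128}(eN)}{N^2}\qquad\text{for all }N\ge1,$$
where $C'$ is an absolute constant.

(ii) For all real $\theta_1,\dots,\theta_N$, there are an unconstrained problem with $\|A\|\le L$ and a starting point with $R=1$ such that $\operatorname{Res}(u^N)\ge L/(2N+1)$.

*Proof.* (i) If $a\le1/N$, then (8) gives $a\|P_N(a)\|\le C/N$. If $a>1/N$, then $\psi(a)\ge a/\log^p(eN)$, so $a\|P_N(a)\|\le C\log^p(eN)/(cN)$. Apply (4).

(ii) We use the classical polynomial argument. Take $\Phi=axy$ and $u^0=(0,1)$. Then $ay^N$ is a polynomial in $a$ of degree at most $2N+1$, with derivative one at $a=0$. By Bernstein's inequality, its modulus is at least $L/(2N+1)$ somewhere on $[-L,L]$. Finally, $\operatorname{Res}(u^N)\ge|ay^N|$. $\square$

## 4. Lower Bound for Inequality Constraints

The hard problem is a chain of stages linked at selected large parameters. Selecting long steps and building one component for each gap is an idea from the lower bounds for gradient descent of Ma and Chen [14] and of Jung, Cho and Yun [9]. Our stages and selection rule are different. Each stage is a wave that first reaches a constraint at a selected iteration. The extrapolation magnifies this impact, and a second constraint stores the result as the starting point of the next stage.

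Put
$$h_k=\max\{1,\ 1+\theta_k,\ -\theta_k\}.$$
The following lemma provides the wave.

**Lemma 3**
Let $n\ge1$, let $\theta_1,\dots,\theta_{n-1}$ be real, and put $S=1+\sum_{k<n}h_k$ and $\omega=L/(16\sqrt S)$. Then
$$\|P_k(a)-\operatorname{Rot}(ka)\|\le1/128\qquad(0\le k<n,\ 0<a\le\omega). \tag{11}$$
Moreover, there are a diagonal matrix $W$ with $\|W\|\le\omega$ and unit vectors $e,f$ with the following property. Let $(\xi^k,\eta^k)$ be the iterates of (2) for the unconstrained function $\eta^TW\xi$, started at $(e,0)$, and let $q^k=f^T\eta^k$. Then
$$\|\xi^k\|<2\ \text{ and }\ q^k\le q^{n-1}\quad(0\le k<n),\qquad q^n-q^{n-1}\ge\omega/128. \tag{12}$$
Here $\eta^n=\eta^{n-1}-W\xi^{n-1}$ does not depend on $\theta_n$.

*Proof.* We have $\|T_{\theta_k}(a)-\operatorname{Rot}(a)\|\le(|1+\theta_k|+\frac12)a^2\le\frac32h_ka^2$. The left side of (11) is therefore at most $\exp(\frac32S\omega^2)-1<1/128$.

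Consider a function $\kappa(t)=\sum_jc_j\sin(a_jt)$ with $\sum_j|c_j|=1$ and $0<a_j\le\omega$. Take
$$W=\operatorname{diag}(a_j),\qquad e_j=\sqrt{|c_j|},\qquad f_j=-\operatorname{sign}(c_j)\sqrt{|c_j|}.$$
By (11), for $0\le k<n$ we have $\|\xi^k\|<2$ and
$$|q^k-\kappa(k)|\le1/128,\qquad|q^{k+1}-q^k-\kappa'(k)|\le\omega/128. \tag{13}$$

Let $T=n-1$. If $\omega T\le2\pi$, choose $\kappa(t)=\sin(\omega t/6)$. Then $\kappa'\ge\omega/12$ on $[0,T]$, and (12) follows from (13).

If $\omega T>2\pi$, choose
$$J=\Big\lfloor\frac{\omega T}\pi\Big\rfloor\ge2,\quad\nu=\frac\pi{2T}\Big(1-\frac1{2J}\Big),\quad a_j=(2j-1)\nu,\quad c_j=\frac{(-1)^{j-1}}J\quad(1\le j\le J).$$
Then $a_j\le\omega$ and $J\nu\ge\omega/8$. As $t$ runs over $[0,T]$, the angle $\zeta=\pi/2-\nu t$ decreases from $\pi/2$ to $\pi/(4J)$, and
$$\kappa(t)=\frac1J\sum_{j=1}^J\cos\big((2j-1)\zeta\big)=\frac{\sin2J\zeta}{2J\sin\zeta}.$$
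On the final interval, where $\zeta\le\pi/(2J)$, we have $2J\zeta\in[\pi/2,\pi]$ and $\cos\zeta\ge0.7$. Hence
$$\kappa'(t)=\frac{\nu}{\sin\zeta}\Big(|\cos2J\zeta|+\frac{\cos\zeta}{2J\sin\zeta}\sin2J\zeta\Big)\ge\frac{2J\nu}\pi\cdot\frac{0.7}\pi\ge\frac\omega{64}.$$
By (13), $q^{k+1}-q^k\ge\omega/128$ for every integer $k$ in this interval, including $k=T$.

Before this interval, $\kappa(t)\le1/(2J\sin\zeta)\le1/2$, whereas $\kappa(T)\ge2/\pi$. Thus (13) gives $q^k<q^T$ for the earlier $k$ as well. $\square$

**Theorem 3**
There is an absolute constant $c_0>0$ with the following property. For every $L\in(0,1]$, every $N\ge1$ and all real $\theta_1,\dots,\theta_N$, there are a problem (1) with polyhedral $\mathcal X,\mathcal Y$ and $\|A\|\le L$, and a feasible starting point with $R\le1$, such that (2) yields
$$\operatorname{Res}(u^N)^2\ge c_0L^6/N.$$

*Proof.* **Step 1: selection.** For a threshold $t\ge1$, let $k_1<\dots<k_K$ be the indices with $h_k>t$. Put $k_0=0$, $k_{K+1}=N+1$ and
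$$S_i=1+\sum_{k_i<k<k_{i+1}}h_k\qquad(0\le i\le K). \tag{14}$$
Let $\rho=2^{-15}L^2$. By Lemma A2, we can choose $t$ so that
$$\prod_{i=0}^{K-1}\frac{\rho\,(h_{k_{i+1}}-t)}{\sqrt{S_i}}\ge1,\qquad S_K\le3\exp(8)\rho^{-2}N. \tag{15}$$
The case $K=0$ is allowed.

**Step 2: the problem.** For $i<K$, apply Lemma 3 to the parameters $\theta_k$ with $k_i<k<k_{i+1}$. We obtain $W_i,e_i,f_i$ and the numbers
$$Q_i=q^{n-1}\ge q^0=0,\qquad\Delta_i=q^n-q^{n-1}\ge2^{-11}L/\sqrt{S_i}.$$
For the last stage, take the scalars $W_K=L/(16\sqrt{S_K})$ and $e_K=1$. Set $D_0=1$ and, for $i<K$,
$$\delta_i=\frac{D_i\Delta_i}2,\qquad\beta_i=\frac{\delta_i(h_{k_{i+1}}+t)}2,\qquad D_{i+1}=\frac{L\delta_i(h_{k_{i+1}}-t)}8.$$
By (15), $D_K\ge1$.

The variable $x$ consists of vectors $\xi_0,\dots,\xi_K$ and scalars $r_1,\dots,r_K$. The variable $y$ consists of vectors $\eta_0,\dots,\eta_K$ and scalars $w_0,\dots,w_{K-1}$. The constraints are
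$$\begin{aligned}\mathcal X:&\quad r_i\ge0,\qquad r_i-e_i^T\xi_i\le2D_i&&(1\le i\le K),\\ \mathcal Y:&\quad0\le w_i\le\delta_i,\qquad f_i^T\eta_i-w_i\le D_iQ_i&&(0\le i<K).\end{aligned}$$
Both projections act separately on the variables with each index $i$.

Since $h_{k_{i+1}}>1$, either $\theta_{k_{i+1}}>0$ or $\theta_{k_{i+1}}<-1$. Put $z_i=w_i$ in the first case and $z_i=\delta_i-w_i$ in the second. Define
$$\Phi(x,y)=\sum_{i=0}^K\eta_i^TW_i\xi_i+L\sum_{i=0}^{K-1}r_{i+1}(z_i-\beta_i).$$
After reordering the coordinates, $A$ is diagonal with entries of modulus at most $L$.

The origin is feasible. The only nonzero partial derivatives of $\Phi$ there are those with respect to the $r_{i+1}$, and they are negative because $\beta_i>\delta_i$. Hence the origin is a saddle point. We start from $\xi_0=e_0$ with all other variables zero. This point is feasible and gives $R\le1$.

**Step 3: the input to a stage.** At iteration $k$, the quantity added to $r_{i+1}$ before projection is $L(\bar z_i^k-\beta_i)$, where $\bar z_i^k=(1+\theta_k)z_i^k-\theta_kz_i^{k-1}$. Feasibility gives $z_i^k,z_i^{k-1}\in[0,\delta_i]$, and hence $\bar z_i^k\le h_k\delta_i$. Therefore
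$$L(\bar z_i^k-\beta_i)\le-4D_{i+1}\qquad\text{if }h_k\le t\text{ or }w_i^k=w_i^{k-1}. \tag{16}$$
This holds whatever the variables with index at most $i$ are doing. On the other hand, the choice of $z_i$ gives
$$L(\bar z_i^k-\beta_i)=4D_{i+1}\qquad\text{if }k=k_{i+1},\ w_i^{k-1}=0,\ w_i^k=\delta_i. \tag{17}$$

**Step 4: the trajectory.** We claim that after iteration $k_i$,
$$\xi_i=D_ie_i,\quad r_i=3D_i,\quad\eta_i=0,\quad w_i=0,\quad\text{and all variables with larger index vanish}. \tag{18}$$
Statements about the absent variables $r_0$ and $w_K$ are omitted. The claim holds for $i=0$. Assume it for some $i$, and denote values before projection by hats.

For $k_i<k<k_{i+1}$, we show by induction on $k$ that:

- $(\xi_i,\eta_i)$ is $D_i$ times the unconstrained trajectory for $W_i$ started at $(e_i,0)$;
- $r_i$, $w_i$ and all variables with larger index are zero.

In the $y$-step with $i<K$, we have $\hat w_i=0$ because $r_{i+1}=0$, and $f_i^T\hat\eta_i\le D_iQ_i$ by (12). So the projection changes nothing. For $i=K$ there is no constraint on $\eta_i$.

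In the $x$-step with $i\ge1$, (16) gives $\hat r_i\le3D_i-4D_i<0$. Also $\|\hat\xi_i\|<2D_i$, by (12) or, for $i=K$, by (11). The projection is therefore $(0,\hat\xi_i)$, and the constraint $r_i-e_i^T\xi_i\le2D_i$ is inactive. For $i=0$ there is no constraint on $\xi_i$. By (16), the variables with larger index remain zero.

Now let $i<K$ and $k=k_{i+1}$. Then $\hat w_i=0$ and $f_i^T\hat\eta_i=D_iQ_i+2\delta_i$. Projection onto the half-space $f_i^T\eta_i-w_i\le D_iQ_i$ gives $w_i=\delta_i$. This point also satisfies the bounds on $w_i$, so it is the required projection.

By (17), $(\hat r_{i+1},\hat\xi_{i+1})=(4D_{i+1},0)$. Its projection is $(3D_{i+1},D_{i+1}e_{i+1})$. The remaining variables with index larger than $i$ stay zero. This proves (18) for $i+1$.

**Step 5: the residual.** Every vector in $N_\Omega(u^N)$ has zero $\eta_K$-component. If $N>k_K$, it also has zero $\xi_K$-component, by Step 4. If $N=k_K$, then $\eta_K^N=0$. In both cases, (11) gives
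$$\operatorname{Res}(u^N)\ge W_K\|(\xi_K^N,\eta_K^N)\|\ge\frac{W_KD_K}2\ge\frac L{32\sqrt{S_K}}.$$
The bound on $S_K$ in (15) completes the proof. $\square$

By (3) and Theorem 3, for fixed $L$ and $R\le1$ the best worst-case squared residual over all predetermined schedules is $\Theta(1/N)$ on polyhedral problems. The constant schedule $\theta_k=1$ attains this order. The same holds for general closed convex sets, since (3) applies to them.

## 5. Conclusion

For the procedure (2) with fixed step sizes and $\tau\sigma\|A\|^2\le1$, the best exponent of the last-iterate squared residual attainable by predetermined extrapolation is 2 under affine constraints and 1 under polyhedral constraints.

The acceleration is a statement about exact arithmetic. Its constants and logarithmic power have not been optimized, and long bursts can strongly amplify rounding errors. The lower bound uses a matrix and constraint sets tailored to the schedule, so it does not concern the TV operator in particular. We leave open whether the logarithm in Theorem 2 can be removed, and whether choosing $\theta_k$ from the iterates can overcome Theorem 3.

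## Appendix

This appendix proves the two auxiliary lemmas. Estimates of the type in Lemma A1 are due to Lebedev and Finogenov [11] and to Agarwal, Goel and Zhang [1]. We include a short proof of the version used above.

**Lemma A1:** Let $m=2^r$, $b>0$, $(\varphi_1,\dots,\varphi_m)=\Gamma_r(\pi/2)$ and $\vartheta_l=(b\sin(\varphi_l/2))^{-2}$. Then
$$\prod_{l=1}^m(1-\vartheta_ls^2)=\mathcal T_m(1-2s^2/b^2).$$
For $0\le s\le b$, every initial product of these factors has modulus at most $1$, and every consecutive product has modulus at most $2m^2$.

*Proof.* It suffices to treat $s=b\sin(\chi/2)$ with $\chi$ real. The factor belonging to an angle $\varphi$ is then $(\cos\chi-\cos\varphi)/(1-\cos\varphi)$. By induction and the double-angle formula, the full product over $\Gamma_r(\varphi)$ is
$$\frac{\cos(2^r\chi)-\cos\varphi}{1-\cos\varphi}.$$
Its modulus is at most $\sin^{-2}(\varphi/2)$, and it is at most $1$ when $\varphi\ge\pi/2$.

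The first half of each list belongs to an angle greater than $\pi/2$. Induction therefore shows that every proper initial product has modulus at most $1$.

We next prove the bound $4^r\sin^{-2}(\varphi/2)$ for consecutive products over $\Gamma_r(\varphi)$. It is clear for $r=0$. A segment of $\Gamma_{r+1}(\varphi)$ either lies in one half, or is a segment of the first half followed by an initial segment of the second. In each case its product has modulus at most
$$4^r\cos^{-2}(\varphi/4)\sin^{-2}(\varphi/4)=4^{r+1}\sin^{-2}(\varphi/2).$$
Taking $\varphi=\pi/2$ proves all the assertions. $\square$

**Lemma A2:** For any $h_1,\dots,h_N\ge1$ and $\rho\in(0,1]$, there is a threshold $t\ge1$ for which the quantities (14) satisfy (15).

*Proof.* Put $\varepsilon=\rho\exp(-4)$, $t_0=\varepsilon^{-2}$ and $\Sigma(t)=\sum_k\min\{h_k,t\}$. For every $t\ge1$,
$$\sum_{i=0}^KS_i\le1+\Sigma(t),\qquad\sum_{i=0}^{K-1}S_i\le\Sigma(t).$$
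If $\sum_kh_k\le2t_0N$, take $t=\max_kh_k$. Then $K=0$ and (15) holds.

Otherwise, by continuity, $\Sigma(t_1)=2t_0N$ for some $t_1\ge2t_0$. Every $t\in[t_0,t_1]$ satisfies the second inequality in (15). Since
$$\tfrac12\log S_i\le\log(\varepsilon t)+\frac{S_i}{2\varepsilon^2t^2},$$
the logarithm of the product in (15) is at least
$$\mathcal G(t)=\sum_{k:\,h_k>t}\Big(4+\log\frac{h_k-t}t\Big)-\frac{t_0^2N}{t^2}.$$

Let $h_k'=\min\{h_k,t_1\}$, so that $\sum_kh_k'=2t_0N$. For every $h>t_0$,
$$\int_{t_0}^h\log\frac{h-t}t\,dt\ge\int_{h/2}^h\log\frac{h-t}t\,dt=-h\log2.$$
It follows that
$$\int_{t_0}^{t_1}\mathcal G(t)\,dt\ge4\sum_k(h_k'-t_0)-\log2\sum_kh_k'-t_0N=(3-2\log2)\,t_0N>0.$$
Hence $\mathcal G(t)>0$ for some $t\in[t_0,t_1]$, and this $t$ satisfies (15). $\square$
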